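\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\X}{\mathbf X}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Two Stratonovich noises give Langevin dynamics the optimal\\ guaranteed rate on strongly log-concave targets}
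\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study overdamped Langevin dynamics perturbed by reversible Stratonovich noises $J\nabla V\circ d\beta$, where $J$ is a constant skew-symmetric matrix. Given a positive definite matrix $S$, we construct two such noises that raise the spectral gap to $(1-o(1))\Tr(S)/d$ or more, uniformly over all potentials with $\nabla^2V\succeq S$. Thus the mean eigenvalue replaces the smallest one in the Bakry--\'Emery bound. No upper bound on the Hessian is assumed. No number of noises can guarantee a larger universal constant, and one noise is not enough. With $2\log_2d$ noises we obtain the same rate, up to a universal factor, at the optimal scaling of the perturbation. For a broad class of non-convex potentials, the two noises remain asymptotically optimal among all energy-conserving Stratonovich perturbations.
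\end{abstract}

\section{Introduction}

Many problems in statistics and molecular simulation require samples from a density $\pi\propto e^{-V}$ on $\R^d$. The basic tool is the overdamped Langevin dynamics
\begin{equation}\label{OLD}
d\X_t=-\nabla V(\X_t)\,dt+\sqrt2\,d\mathbf W_t .
\end{equation}
This process is reversible, and the spectral gap $\lambda$ of its generator controls both the law $\pi_t$ of $\X_t$ and the asymptotic variance $\sigma_f^2$ of time averages:
\begin{equation}\label{decay}
\norm{\pi_t-\pi}_{L^2(\pi^{-1})}\le e^{-\lambda t}\norm{\pi_0-\pi}_{L^2(\pi^{-1})},
\qquad \sigma_f^2\le \frac2\lambda\Var_\pi(f).
\end{equation}
Often the potential has the form
\begin{equation}\label{semiquad}
V(\x)=\tfrac12\x^TS\x+\psi(\x),\qquad \psi\text{ convex},
\end{equation}
with a known positive definite matrix $S$. Posteriors with a Gaussian prior and a log-concave likelihood are an example. The gap is then at least the smallest eigenvalue of $S$ \cite{BL,BGL}, and the case $\psi=0$ shows that nothing better can be guaranteed.

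One can try to do better by adding a motion that conserves $V$ and exchanges energy between slow and fast directions. Hwang, Hwang-Ma and Sheu \cite{HHS} added the drift $J\nabla V$, with $J$ skew-symmetric. For $\psi=0$, Leli\`evre, Nier and Pavliotis \cite{LNP} showed that the best asymptotic rate is then the mean eigenvalue $\Tr(S)/d$. Reversibility is lost, and a large prefactor may appear in \eqref{decay}. Abdulle, Pavliotis and Vilmart \cite{APV} restored reversibility by driving the same vector fields with scalar Stratonovich noises:
\begin{equation}\label{SDE}
d\X_t=-\nabla V(\X_t)\,dt+\sqrt2\sum_{k=1}^mJ_k\nabla V(\X_t)\circ d\beta^k_t+\sqrt2\,d\mathbf W_t .
\end{equation}
Here $\beta^1,\dots,\beta^m,\mathbf W$ are independent Wiener processes. Louis, Pavliotis and Vilmart \cite{LPV} recently quantified the gain for Gaussian targets. They proposed to build $J$ from $S$ alone when $\psi\ne0$, reported good numerical results, and left the analysis of non-Gaussian targets open.

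The Gaussian theory relies on invariant spaces of polynomials, which disappear when $\psi$ is not quadratic. Moreover, each field $J_k\nabla V$ then generates a nonlinear Hamiltonian flow, about whose conserved quantities little can be said in general.

\subsection*{Our contributions}

We show that the rate $\Tr(S)/d$ can be guaranteed for all the potentials \eqref{semiquad} at once, and we determine how many noises this takes. Let $\V(S)$ be the set of smooth potentials with $\nabla^2V\succeq S$ and $\nabla V\in L^2(\pi)$. The last condition rules out explosion and enters none of the constants.

\begin{theorem}[Optimal guaranteed convergence rate]\label{main}
Let $d\ge2$ and let $S$ be symmetric positive definite.
\begin{itemize}
\item[(i)] For every $\eta>0$ there are two explicit skew-symmetric matrices such that \eqref{SDE} satisfies \eqref{decay} with
\[
\lambda\ge(1-\eta)\frac{\Tr(S)}d\qquad\text{for every }V\in\V(S).
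\]
\item[(ii)] There are at most $2\log_2d$ explicit skew-symmetric matrices, with $\norm{S^{1/2}J_kS^{1/2}}_{\rm op}^2\le\norm S_{\rm op}$, such that $\lambda\ge\Tr(S)/(52d)$ for every $V\in\V(S)$.
\item[(iii)] Whatever the number of noises, the factor $1-\eta$ in (i) cannot be replaced by a universal constant larger than $1$. With one noise and $d\ge3$, it cannot be replaced by any positive function of $d$.
\end{itemize}
\end{theorem}

We also prove that, for each fixed potential in a class that includes multimodal ones, the matrices in (i) approach the best gap attainable by any family of noises (Theorem \ref{limit}).

The proof rests on one observation. The noise $J\nabla V$ controls the pairing of $\nabla f$ with every vector field of the form $J\nabla g$, and this class of fields does not depend on $V$. We write $f$ as the weighted divergence of a triangular field. By subtracting fields $J\nabla g$, we move its components along a tree, from the slow eigendirections of $S$ to the fast ones. Each move obeys an estimate with constant exactly one, so no losses accumulate. Finally, the triangular structure allows distant layers of the tree to share a noise, provided their strengths are well separated.

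\subsection*{Notation used in the paper}

We work in an eigenbasis $\e_1,\dots,\e_d$ of $S$ and write
\[
S=\diag(s_1,\dots,s_d),\quad s_1\ge\dots\ge s_d>0,\qquad \bar s=\frac{\Tr(S)}d,\qquad \kappa=\frac{\bar s}{s_d}\ge1 .
\]
For a skew-symmetric $J$ we set $\tilde J=S^{1/2}JS^{1/2}$ and $\A_J=J\nabla V\cdot\nabla$. The symbols $\norm\cdot$ and $\inner\cdot\cdot$ refer to $L^2(\pi)$, with the Euclidean norm on vectors and the Hilbert--Schmidt norm on matrices. The space $L^2_0(\pi)$ consists of the centered functions, and $H^1(\pi)$ of those with $f,\nabla f\in L^2(\pi)$. Derivatives are distributional. Formal adjoints in $L^2(\pi)$ are marked by $\#$, so that $\partial_i^\#=\partial_iV-\partial_i$ and $\nabla^\#Y=\sum_i\partial_i^\#Y_i$. We let $\mathcal D_0$ be the set of centered functions in $C_c^\infty+\R$.

\subsection*{Outline of this work}

Section \ref{background} reviews earlier results, and Section \ref{results} gives the constructions and precise statements. The lower bounds are proved in Sections \ref{triangular} and \ref{merging}, and their optimality in Section \ref{optimality}. Section \ref{conclusions} lists open questions.

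\section{Nonreversible and reversible perturbations}\label{background}

\subsection{Nonreversible perturbations}

For a Gaussian target, adding a skew-symmetric drift gives a linear equation with drift matrix $(I+J)S$. Its optimal rate is known.

\begin{theorem*}[\cite{LNP}]
The maximum over skew-symmetric $J$ of the smallest real part of an eigenvalue of $(I+J)S$ is $\Tr(S)/d$.
\end{theorem*}

Zhu, Marzouk, Spiliopoulos and Zhang \cite[Theorem 5]{ZMSZ} proved that this rate is stable under perturbations $\psi$ whose Hessian is small compared with $s_d$, assuming that the drift matrix is diagonalizable. Their constants depend on $d$ and $J$. Large drifts were studied in \cite{BHN,FHPS}, and related to diffusions on the graph of level sets in \cite{RBS}. Dimension-free acceleration is also known for underdamped dynamics \cite{CLW}, where the energy is the sum of a convex potential and a quadratic kinetic term. We assume no such splitting.

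\subsection{Reversible perturbations}

By the computation in \cite{APV}, the generator of \eqref{SDE} is $-\nabla^\#\nabla+\sum_k\A_{J_k}^2$, and each $\A_{J_k}$ is antisymmetric in $L^2(\pi)$. For $\mathbf J=(J_1,\dots,J_m)$, the Dirichlet form and spectral gap are therefore
\begin{equation}\label{gap}
\E(f)=\norm{\nabla f}^2+\sum_k\norm{\A_{J_k}f}^2,\qquad
\lambda(V;\mathbf J)=\inf_{f\in\mathcal D_0\setminus\{0\}}\frac{\E(f)}{\norm f^2}.
\end{equation}
Suppose that $V\to\infty$ at infinity and $\nabla V\in L^2(\pi)$. If $\chi\in C_c^\infty(\R)$ equals $1$ near $0$, then $\E(\chi(V/n))\to0$. Hence the closure of $\E$ is conservative, and \eqref{decay} holds with $\lambda=\lambda(V;\mathbf J)$.

The noises never decrease the gap \cite{APV}. To quantify the gain, \cite{LPV} takes $d=2n$ and $s_1\le1$, and pairs the direction $i$ with $d+1-i$:
\[
J_{\rm pair}=\sum_{i=1}^n\frac{\e_i\e_{d+1-i}^T-\e_{d+1-i}\e_i^T}{\sqrt{s_is_{d+1-i}}},
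\qquad\gamma_{\min}=\min_{i\le n}\,(s_i+s_{d+1-i}).
\]

\begin{theorem*}[{\cite[Theorem 3]{LPV}}]
If $V(\x)=\frac12\x^TS\x$, then $\lambda(V;\delta J_{\rm pair})\to\gamma_{\min}$ as $\delta\to\infty$.
\end{theorem*}

Their non-asymptotic bound in general dimension requires $\delta^2$ of order $s_1^2/(\gamma_{\min}s_d)$, although they expect $\delta=1$ to suffice. The rate $\gamma_{\min}$ is at most twice the median eigenvalue. It gives almost no gain for
\[
S_\varepsilon=\diag(1,\varepsilon,\dots,\varepsilon),\qquad0<\varepsilon<1 .
\]
For such spectra, \cite[Section 3.3]{LPV} sketches a Gaussian construction with one noise for each slow direction.

\section{Spectral gap analysis}\label{results}

\subsection{Two noises along a path}

Let $E_i=\e_{i+1}\e_i^T-\e_i\e_{i+1}^T$ for $1\le i<d$. For $\delta>0$, define the tridiagonal matrices
\begin{equation}\label{two}
J_{\rm odd}=\sum_{i\text{ odd}}\frac{\sqrt{\bar s}\;\delta^{d-i}}{\sqrt{s_is_{i+1}}}\,E_i,
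\qquad
J_{\rm even}=\sum_{i\text{ even}}\frac{\sqrt{\bar s}\;\delta^{d-i}}{\sqrt{s_is_{i+1}}}\,E_i .
\end{equation}

\begin{theorem}\label{twonoise}
For every $V\in\V(S)$ and $\delta>0$,
\[
\lambda(V;J_{\rm odd},J_{\rm even})\ge\Big(1-\frac{10\,d\sqrt\kappa}{\delta}\Big)\frac{\Tr(S)}d .
\]
\end{theorem}

\subsection{Optimal scaling along a binary tree}

The entries in \eqref{two} are very large. We measure the strength of a family $\mathbf J$ by
\[
\Omega(\mathbf J)=\Big\lVert\sum_k\tilde J_k^T\tilde J_k\Big\rVert_{\rm op}.
\]
For the Gaussian target, the It\^o drift matrix of \eqref{SDE} is similar to $S+\sum_k\tilde J_k^T\tilde J_k$. So $\Omega=O(s_1)$ means that this drift is no stiffer than that of \eqref{OLD}, up to a constant. Logarithmically many noises reach this scaling.

\begin{definition}\label{forest}
A \emph{forest with branching $b$} is a partition of $\{1,\dots,d\}$ into consecutive intervals $B_0,\dots,B_L$, called layers, with the following data for each $\ell\ge1$. Every $i\in B_\ell$ has a parent $i'\in B_{\ell-1}$. The layer $B_\ell$ is split into $b$ possibly empty classes $B_{\ell,1},\dots,B_{\ell,b}$, and $i\mapsto i'$ is injective on each class. We set
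\[
K_{\ell,c}=\sum_{i\in B_{\ell,c}}(\e_i\e_{i'}^T-\e_{i'}\e_i^T),\qquad
\tau_\ell=\min_{i\in B_\ell}s_i,\qquad
\bar\tau=\frac{\sum_{\ell=0}^Lb^\ell\tau_\ell}{\sum_{\ell=0}^Lb^\ell}.
\]
\end{definition}

The \emph{path} has $b=1$ and $B_\ell=\{\ell+1\}$, so that $K_{\ell,1}=E_\ell$ and $\bar\tau=\bar s$. The \emph{binary tree} has $b=2$, $L=\lfloor\log_2d\rfloor$, $B_\ell=\{i\le d:2^\ell\le i<2^{\ell+1}\}$ and $i'=\lfloor i/2\rfloor$. Its classes are given by the parity of $i$.

\begin{theorem}\label{tree}
For the binary tree, let $\mathbf J$ consist of the $2\lfloor\log_2d\rfloor$ matrices $\delta\sqrt{s_1}\,S^{-1/2}K_{\ell,c}S^{-1/2}$. Then $\Omega(\mathbf J)\le3\delta^2s_1$, and for every $V\in\V(S)$,
\[
\lambda(V;\mathbf J)\ge\frac{\delta^2}{4(\delta^2+12)}\,\frac{\Tr(S)}d .
\]
\end{theorem}

A single step of the proof confirms the scaling expected in \cite{LPV} for pairwise matching, and does so for every convex $\psi$.

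\begin{proposition}\label{pair}
If $d=2n$ and $s_1\le1$, then $\lambda(V;J_{\rm pair})\ge s_n/3\ge\gamma_{\min}/6$ for every $V\in\V(S)$.
\end{proposition}

\begin{remark}
Write Theorem \ref{tree} for $S_\varepsilon$ in the variables $S_\varepsilon^{1/2}\x$, and let $\varepsilon\to0$. For every energy with $\nabla^2V\succeq I$, this gives
\[
\Var_\pi(f)\le52\,d\,\Big(\norm{\partial_1f}^2+\sum_{\ell,c}\norm{\A_{K_{\ell,c}}f}^2\Big).
\]
So a heat bath on one coordinate relaxes the whole system in time $O(d)$, however strong the interactions. For the partially thermostated Kac model, whose energy is quadratic, this order was found in \cite{TV}.
\end{remark}

\subsection{Optimality}

The noises do not act on functions that are locally constant on the level sets of $V$. This suggests the ceiling
\[
\lambda_*(V)=\inf\Big\{\frac{\norm{\nabla f}^2}{\Var_\pi(f)}:\ f\in H^1(\pi)\text{ nonconstant},\ \nabla f\wedge\nabla V=0\text{ a.e.}\Big\}.
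\]
The matrices \eqref{two} reach it even without convexity.

\begin{theorem}\label{limit}
Let $V$ be smooth and tend to infinity at infinity, with $e^{-V}$ integrable. Assume that $\nabla V\in L^2(\pi)$, that $H^1(\pi)$ is compactly embedded in $L^2(\pi)$, and that $\partial_1V\ne0$ almost everywhere. Define \eqref{two} with any fixed $S$. Then
\[
\lim_{\delta\to\infty}\lambda(V;J_{\rm odd},J_{\rm even})=\sup_{m,\,\mathbf J}\lambda(V;\mathbf J)=\lambda_*(V).
\]
\end{theorem}

The upper bound $\lambda_*$ holds, with the same proof, for any smooth $\pi$-preserving noise fields tangent to the level sets. The assumptions hold on $\V(S)$, where compactness follows from Rellich's theorem and the logarithmic Sobolev inequality. They also hold for the two-mode Gaussian mixture of \cite[Section 6.1]{LPV}.

The next theorem shows that the constant, the number of noises and the strength are all sharp.

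\begin{theorem}\label{sharp}
\leavevmode
\begin{itemize}
\item[(i)] For every $S$, we have $\bar s\le\inf_{V\in\V(S)}\lambda_*(V)\le2\bar s$. Moreover,
\[
\limsup_{\varepsilon\to0}\ \inf_{V\in\V(S_\varepsilon)}\frac{\lambda_*(V)}{\Tr(S_\varepsilon)/d}\le\frac{2d}{2d-1}.
\]
\item[(ii)] If $d\ge3$, then for every single matrix $J$ there is a quadratic $V\in\V(S_\varepsilon)$ with $\lambda(V;J)\le8\sqrt\varepsilon$.
\item[(iii)] If $S=S_\varepsilon$ and $V(\x)=\frac12\x^TS\x$, then $\lambda(V;\mathbf J)\le2\varepsilon+2\Omega(\mathbf J)/(d-1)$ for every family $\mathbf J$.
\end{itemize}
\end{theorem}

Since $\Tr(S_\varepsilon)/d\ge1/d$, part (ii) rules out one noise. Part (iii) shows that $\Omega$ of order $s_1$ is needed as $\varepsilon\to0$. Theorems \ref{twonoise}--\ref{sharp} together give Theorem \ref{main}.

\section{Proof at the optimal scaling: triangular vector fields}\label{triangular}

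In this section and the next we use the variables $S^{1/2}\x$, which we again call $\x$. The hypothesis and the Dirichlet form become
\begin{equation}\label{white}
\nabla^2V\succeq I,\qquad\E(f)=\norm{S^{1/2}\nabla f}^2+\sum_k\norm{\A_{\tilde J_k}f}^2 .
\end{equation}
Only smoothness and $\nabla^2V\succeq I$ are used below. We rely on two classical facts.

\begin{itemize}
\item[(F1)] If a probability measure $\nu\propto e^{-W}$ has $\nabla^2W\succeq aI$ with $a>0$, then $\Var_\nu(g)\le a^{-1}\int|\nabla g|^2d\nu$ for all $g\in H^1_{\rm loc}$ \cite{BL}.
\item[(F2)] For a constant positive definite $G$, the functions $\nabla^\#(G\nabla u)$ with $u\in C_c^\infty$ are dense in $L^2_0(\pi)$. This follows from essential self-adjointness \cite[Section 3.2]{BGL}, after a linear change of variables.
\end{itemize}

We also use two integrations by parts. Since $[\partial_i,\partial_j^\#]=\partial_{ij}V$, every field $Y\in C_c^\infty$ satisfies
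\begin{equation}\label{bochner}
\norm{\nabla^\#Y}^2=\inner Y{\nabla^2V\,Y}+\sum_{i,j}\inner{\partial_iY_j}{\partial_jY_i}.
\end{equation}
If $K$ is skew-symmetric, $f\in\mathcal D_0$ and $g,K\nabla g\in L^2(\pi)$, then $\Tr(K\nabla^2f)=0$ gives
\begin{equation}\label{ibp}
\inner{K\nabla g}{\nabla f}=\inner g{\A_Kf}.
\end{equation}

\subsection{A triangular solution of the divergence equation}

Fix a forest, and let $D_\ell$ be the Jacobian with respect to the variables in $B_\ell$. Let $\mathcal X_\ell$ be the space of vector fields $F$ such that $F_i=0$ for $i\notin B_\ell$, $F$ does not depend on the variables in $B_0,\dots,B_{\ell-1}$, and
\[
|F|_\ell\coloneqq\max\{\norm F,\norm{D_\ell F}\}<\infty .
\]
The next lemma produces an infinitesimal Knothe map. The limit of degenerate weights in its proof is borrowed from \cite{CGS}. For Knothe maps in proofs of Poincar\'e inequalities, see \cite{CEG}.

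\begin{lemma}\label{knothe}
For $f\in L^2_0(\pi)$ there is a field $Y=\sum_\ell Y^{(\ell)}$, with $Y^{(\ell)}\in\mathcal X_\ell$, such that $\inner Y{\nabla\phi}=\inner f\phi$ for all $\phi\in H^1(\pi)$, and
\begin{equation}\label{budget}
\inner Y{\nabla^2V\,Y}+\sum_\ell\norm{D_\ell Y^{(\ell)}}^2\le\norm f^2 .
\end{equation}
In particular $\sum_\ell|Y^{(\ell)}|_\ell^2\le\norm f^2$.
\end{lemma}

\begin{proof}
For $0<\eta<1$, let $G$ be diagonal with entry $\eta^\ell$ on $B_\ell$. By (F2) there is $u\in C_c^\infty$ such that $Y_\eta=G\nabla u$ satisfies $\norm{\nabla^\#Y_\eta-f}\le\eta$. For $i\in B_\ell$ and $j\in B_k$ we have $\partial_i(Y_\eta)_j=\eta^{k-\ell}\partial_j(Y_\eta)_i$. Write $Y_\eta^{(\ell)}$ for the components in $B_\ell$. Then \eqref{bochner} gives
\[
\inner{Y_\eta}{\nabla^2V\,Y_\eta}+\sum_{k,\ell}\eta^{k-\ell}\norm{D_kY_\eta^{(\ell)}}^2\le(\norm f+\eta)^2 .
\]
Thus $Y_\eta$ is bounded in $L^2(\pi)$, and $D_kY^{(\ell)}_\eta\to0$ as $\eta\to0$ whenever $k<\ell$. Any weak limit point $Y$ has the stated properties, by weak lower semicontinuity.
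\end{proof}

\subsection{Moving a field to the previous layer}

We need a version of H\"ormander's $L^2$ estimate \cite{Hor} for the exterior derivative, also known as the Brascamp--Lieb inequality for forms \cite{LeP}. Appendix \ref{app} recalls its proof.

\begin{lemma}\label{curl}
Let $G_1,\dots,G_d>0$, and let $\alpha$ be a smooth bounded vector field with bounded Jacobian. There is $g\in H^1_{\rm loc}$ such that
\[
\sum_iG_i\norm{\alpha_i-\partial_ig}^2\le\sum_{i<j}\frac{G_iG_j}{G_i+G_j}\norm{\partial_i\alpha_j-\partial_j\alpha_i}^2 .
\]
\end{lemma}

Test functions that are linear in the momentum are standard in hypocoercivity \cite{DMS,CLW}. The next lemma provides such functions, with constant one, when the two groups of variables are arbitrarily dependent.

\begin{lemma}\label{extension}
Split the variables as $\x=(p,q,r)$, where $r$ may be absent. Let $\Phi(q,r)$ take values in the space of the $p$ variables, with $\Phi,D_q\Phi\in L^2(\pi)$. There is $g\in L^2(\pi)$ such that
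\[
\nabla_pg=\Phi,\qquad\norm{\nabla_qg}\le\norm{D_q\Phi},\qquad\norm g^2\le\norm\Phi^2+\norm{D_q\Phi}^2 .
\]
\end{lemma}

\begin{proof}
First let $\Phi$ be smooth and compactly supported in $(q,r)$. Apply Lemma \ref{curl} to $\alpha=(\Phi,0,0)$, with weights $M$, $1$ and $1/M$ on $p$, $q$ and $r$. We obtain $g_M$ with
\[
M\norm{\Phi-\nabla_pg_M}^2+\norm{\nabla_qg_M}^2\le\norm{D_q\Phi}^2+M^{-1}\norm{D_r\Phi}^2 .
\]
Its full gradient is in $L^2(\pi)$, so $g_M\in L^2(\pi)$ by (F1). Subtract from $g_M$ its conditional mean given $r$. This changes neither $\nabla_pg_M$ nor $\nabla_qg_M$. By (F1) for the conditional laws, we now have $\norm{g_M}^2\le\norm{\nabla_pg_M}^2+\norm{\nabla_qg_M}^2$. A weak limit point as $M\to\infty$ has the required properties.

In general, the marginal density of $(q,r)$ is positive and log-concave, hence continuous. So $\Phi$ can be approximated in the norm $\norm\Phi+\norm{D_q\Phi}$ by cutting off and mollifying. A second weak limit concludes the proof.
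\end{proof}

For a tuple $g=(g_1,\dots,g_b)$ we write $\norm g^2=\sum_c\norm{g_c}^2$ and $K_\ell\nabla g=\sum_cK_{\ell,c}\nabla g_c$. Let $\mathcal G_\ell$ be the space of tuples in $L^2(\pi)$ that do not depend on the variables in $B_0,\dots,B_{\ell-2}$ and satisfy $D_{\ell-1}g,D_\ell g\in L^2(\pi)$.

\begin{lemma}\label{descent}
For $\ell\ge1$ and $F\in\mathcal X_\ell$ there are $F'\in\mathcal X_{\ell-1}$ and $g\in\mathcal G_\ell$ such that
\[
F=F'+K_\ell\nabla g,\qquad|F'|_{\ell-1}\le\sqrt b\,\norm{D_\ell F},\qquad\norm g^2\le\norm F^2+\norm{D_\ell F}^2 .
\]
\end{lemma}

\begin{proof}
Let $p$, $q$ and $r$ be the variables in the layers before $B_\ell$, in $B_\ell$, and after $B_\ell$. Put $\Phi^c=\sum_{i\in B_{\ell,c}}F_i\,\e_{i'}$. The parent map is injective on each class, so
\[
\sum_c\norm{\Phi^c}^2=\norm F^2,\qquad\sum_c\norm{D_\ell\Phi^c}^2=\norm{D_\ell F}^2 .
\]
Let $g_c$ be given by Lemma \ref{extension} for $\Phi^c$. Then $g\in\mathcal G_\ell$, and the bound on $\norm g$ holds. Since $\partial_{i'}g_c=F_i$ for $i\in B_{\ell,c}$,
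\[
K_{\ell,c}\nabla g_c=\sum_{i\in B_{\ell,c}}F_i\,\e_i-R^c,\qquad\text{where }R^c=\sum_{i\in B_{\ell,c}}\partial_ig_c\,\e_{i'} .
\]
We have $\norm{R^c}\le\norm{\nabla_qg_c}\le\norm{D_\ell\Phi^c}$. For each $p$ variable $x_j$ we also have $\partial_j\partial_ig_c=\partial_i\Phi^c_j$, which vanishes unless $j\in B_{\ell-1}$. Hence $R^c\in\mathcal X_{\ell-1}$ and $|R^c|_{\ell-1}\le\norm{D_\ell\Phi^c}$. Take $F'=\sum_cR^c$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Distributing the field over the layers}

Each component of $Y$ can now be moved to any earlier layer. The mean eigenvalue appears when we choose the best proportions.

\begin{lemma}\label{allocation}
Let $a_0,\dots,a_L\ge0$. There are weights $w_{ji}\ge0$, $0\le j\le i\le L$, with $\sum_jw_{ji}=1$ for each $i$, such that $z_j=\sum_iw_{ji}a_i$ satisfies
\[
Q\coloneqq\sum_j\frac{z_j^2}{b^j\tau_j}\le\frac1{\bar\tau}\sum_i\frac{a_i^2}{b^i}.
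\]
\end{lemma}

\begin{proof}
Choose weights that minimize $Q$, and put $\theta_j=z_j/(b^j\tau_j)$. We have $\partial Q/\partial w_{ji}=2a_i\theta_j$. So if $w_{ji}a_i>0$, minimality gives $\theta_j\le\theta_k$ for every $k\le i$. It follows that $\theta$ is nonincreasing, and that $\theta_j=\theta_i$ whenever $w_{ji}a_i>0$. Therefore
\[
Q=\sum_j\theta_jz_j=\sum_i\theta_ia_i\le\Big(\sum_ib^i\theta_i^2\Big)^{1/2}\Big(\sum_i\frac{a_i^2}{b^i}\Big)^{1/2}.
\]
Both $\tau_j$ and $\theta_j^2$ are nonincreasing. Chebyshev's sum inequality thus gives $Q=\sum_jb^j\tau_j\theta_j^2\ge\bar\tau\sum_jb^j\theta_j^2$. Combining the two inequalities proves the claim.
\end{proof}

\begin{proposition}\label{decomposition}
For the path and for the binary tree, the field of Lemma \ref{knothe} can be written as
\[
Y=Z+\sum_{\ell=1}^LK_\ell\nabla g_\ell,\qquad g_\ell\in\mathcal G_\ell,\qquad
\norm{S^{-1/2}Z}^2\le\frac{\norm f^2}{\bar\tau},\qquad\norm{g_\ell}\le\sqrt{2d}\,\norm f .
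\]
For the binary tree, we have in addition $\sum_\ell\norm{g_\ell}^2\le12\,s_1\norm f^2/\bar\tau$.
\end{proposition}

\begin{proof}
Put $a_i=b^{i/2}|Y^{(i)}|_i$, so that $\sum_ia_i^2/b^i\le\norm f^2$. Starting from $F^{i,i}=Y^{(i)}$, iterate Lemma \ref{descent}. This gives $F^{i,\ell}\in\mathcal X_\ell$ and $g^{i,\ell}\in\mathcal G_\ell$ with
\[
F^{i,\ell}=F^{i,\ell-1}+K_\ell\nabla g^{i,\ell},\qquad|F^{i,\ell}|_\ell\le b^{-\ell/2}a_i,\qquad\norm{g^{i,\ell}}\le\sqrt2\,b^{-\ell/2}a_i .
\]
For each $j\le i$ we thus have $Y^{(i)}=F^{i,j}+\sum_{j<\ell\le i}K_\ell\nabla g^{i,\ell}$. Average these identities with the weights of Lemma \ref{allocation}, and sum over $i$. The decomposition holds with
\[
Z=\sum_{j\le i}w_{ji}F^{i,j},\qquad g_\ell=\sum_{j<\ell\le i}w_{ji}\,g^{i,\ell}.
\]
The part of $Z$ in layer $j$ has norm at most $b^{-j/2}z_j$. Hence $\norm{S^{-1/2}Z}^2\le Q\le\norm f^2/\bar\tau$. Also
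\begin{equation}\label{gbound}
\norm{g_\ell}\le\sqrt2\,b^{-\ell/2}\sum_{j<\ell}z_j .
\end{equation}
For both forests $\sum_ib^i\le bd$, so $\sum_jz_j=\sum_ia_i\le\sqrt{bd}\,\norm f$. As $\ell\ge1$, this gives $\norm{g_\ell}\le\sqrt{2d}\,\norm f$.

For $b=2$, the right side of \eqref{gbound} is the convolution of $(2^{-j/2}z_j)_j$ with $(\sqrt2\cdot2^{-k/2})_{k\ge1}$. The latter sequence has sum $2+\sqrt2<\sqrt{12}$. Young's inequality gives $\sum_\ell\norm{g_\ell}^2\le12\sum_j2^{-j}z_j^2\le12\,s_1Q$.
\end{proof}

\subsection{The spectral gap}

\begin{proof}[Proof of Theorem \ref{tree}]
The matrix $\sum K_{\ell,c}^TK_{\ell,c}$ is diagonal, and its entries are the degrees in the tree. So $\Omega\le3\delta^2s_1$.

Let $f\in\mathcal D_0$. By Proposition \ref{decomposition}, identity \eqref{ibp} and the Cauchy--Schwarz inequality,
\[
\norm f^2=\inner Y{\nabla f}=\inner Z{\nabla f}+\sum_{\ell,c}\inner{g_{\ell,c}}{\A_{K_{\ell,c}}f}
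\le\Big(\frac1{\bar\tau}+\frac{12}{\delta^2\bar\tau}\Big)^{1/2}\norm f\,\E(f)^{1/2}.
\]
Thus $\lambda\ge\bar\tau\delta^2/(\delta^2+12)$. It remains to bound $\bar\tau$. Each index $i\le d$ lies in one of the intervals $[2^{\ell+1}-1,2^{\ell+2}-2]$, $0\le\ell\le L$. Such an interval contains $2^{\ell+1}$ integers, and $s_i\le\tau_\ell$ on it. Hence $\Tr(S)\le2\sum_\ell2^\ell\tau_\ell$. Since $\sum_\ell2^\ell\le2d$, we get $\bar\tau\ge\bar s/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pair}]
Use the forest with $b=1$, $B_0=\{1,\dots,n\}$, $B_1=\{n+1,\dots,d\}$ and $i'=d+1-i$. Then $\tilde J_{\rm pair}=-K_{1,1}$. Let $f\in\mathcal D_0$. Lemmas \ref{knothe} and \ref{descent} give $Y=Z+K_1\nabla g$, where $Z=Y^{(0)}+F'\in\mathcal X_0$. By \eqref{budget}, $\norm Z\le\sqrt2\norm f$ and $\norm g\le\norm f$. As above, $\norm f^2\le(2/s_n+1)\E(f)\le3\E(f)/s_n$. Finally, $\gamma_{\min}\le s_n+s_{n+1}\le2s_n$.
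\end{proof}

\section{Proof for two noises: smoothing and separation of scales}\label{merging}

We now let all layers of the same parity share their noises. For the path, the next proposition is exactly Theorem \ref{twonoise}.

\begin{proposition}\label{merge}
For the path or the binary tree, let $\omega_\ell=\sqrt{\bar\tau}\,\delta^{L+1-\ell}$. Let $\mathbf J$ consist of the $2b$ matrices defined by
\[
\tilde J_{{\rm odd},c}=\sum_{\ell\text{ odd}}\omega_\ell K_{\ell,c},\qquad
\tilde J_{{\rm even},c}=\sum_{\ell\text{ even}}\omega_\ell K_{\ell,c},\qquad1\le c\le b .
\]
Then $\lambda(V;\mathbf J)\ge(1-10\,d\sqrt\kappa/\delta)\,\bar\tau$ for every $V\in\V(S)$.
\end{proposition}

For the binary tree and $\delta=20d\sqrt\kappa$, this gives the rate $\bar s/8$ with four noises of strength $\bar s\,(d\kappa)^{O(\log d)}$.

Sharing a noise creates error terms with derivatives of $g_\ell$ in later layers. Proposition \ref{decomposition} does not control these. We obtain them by smoothing, at a cost that must be uniform in $V$.

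\subsection{Smoothing the target}

Fix $t\in(0,1)$ and put $\rho=\sqrt{1-t}$. Let $\X\sim\pi$ and $\mathbf N\sim\mathcal N(0,I)$ be independent. Let $\hat\pi=e^{-\hat V}$ be the law of $\hat\X=\rho\X+\sqrt t\,\mathbf N$, and let $\nu_\y$ be the law of $\X$ given $\hat\X=\y$. For $f\in\mathcal D_0$ and $g\in L^2(\hat\pi)$, define
\[
\hat f(\y)=\nu_\y(f),\qquad\xi(\y)=\rho\,\nu_\y(\nabla f),\qquad Pg(\x)=\mathbb E\,g(\rho\x+\sqrt t\,\mathbf N).
\]
Parts (a) and (b) below are standard. Part (c) is what removes the need for an upper bound on $\nabla^2V$, because its right side is controlled by \eqref{budget}.

\begin{lemma}\label{smoothing}
\leavevmode
\begin{itemize}
\item[(a)] We have $\nabla^2\hat V\succeq I$, $\hat f\in H^1(\hat\pi)\cap L^2_0(\hat\pi)$ and $\norm f^2\le\norm{\hat f}_{\hat\pi}^2+t\norm{\nabla f}^2$.
\item[(b)] We have $\norm{Pg}\le\norm g_{\hat\pi}$ and $\norm{\nabla Pg}\le t^{-1/2}\norm g_{\hat\pi}$. If $\partial_jg\in L^2(\hat\pi)$, then $\partial_jPg=\rho P\partial_jg$.
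\item[(c)] For every vector field $Y\in L^2(\hat\pi)$,
\[
|\inner Y{\nabla\hat f-\xi}_{\hat\pi}|\le\sqrt t\,\inner Y{\nabla^2\hat V\,Y}_{\hat\pi}^{1/2}\,\norm{\nabla f}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The potential of $\nu_\y$ is $V(\x)+|\y-\rho\x|^2/(2t)$, whose Hessian is at least $I/t$. By (F1), the bilinear form
\[
\Gamma_\y(\phi_1,\phi_2)=\nu_\y(\nabla\phi_1\cdot\nabla\phi_2)-t^{-1}\Cov_{\nu_\y}(\phi_1,\phi_2)
\]
is positive semidefinite. In particular the covariance matrix $C_\y$ of $\nu_\y$ is at most $tI$. Differentiating under the integral gives
\[
\nabla^2\hat V=\frac1tI-\frac{\rho^2}{t^2}C_\y,\qquad\nabla\hat f=\frac\rho t\Cov_{\nu_\y}(f,\x).
\]
So $\nabla^2\hat V\succeq I$, and $\hat f$ and $\nabla\hat f$ are bounded. The law of total variance and $\Gamma_\y(f,f)\ge0$ complete (a).

For $g\in C_c^\infty$ we have $\nabla Pg(\x)=\rho P\nabla g(\x)=\rho t^{-1/2}\mathbb E[g(\rho\x+\sqrt t\,\mathbf N)\mathbf N]$. The inequalities of Jensen and Bessel then give (b). The general case follows by cutting off and mollifying.

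For $\mathbf v\in\R^d$, put $\phi(\x)=\mathbf v\cdot\x$. Then
\[
\mathbf v\cdot(\xi-\nabla\hat f)=\rho\,\Gamma_\y(f,\phi),\qquad
\Gamma_\y(\phi,\phi)=|\mathbf v|^2-t^{-1}\mathbf v^TC_\y\mathbf v\le t\,\mathbf v^T\nabla^2\hat V\,\mathbf v .
\]
Also $\Gamma_\y(f,f)\le\nu_\y(|\nabla f|^2)$. Take $\mathbf v=Y(\y)$ and apply the Cauchy--Schwarz inequality, first to $\Gamma_\y$ and then in $L^2(\hat\pi)$. This proves (c).
\end{proof}

\subsection{Merging the noises}

\begin{proof}[Proof of Proposition \ref{merge}]
Put $\eta=d\sqrt\kappa/\delta$. We may assume $\eta<1/10$, and we take $\sqrt t=d/\delta$. Let $f\in\mathcal D_0$ and $M=(\E(f)/\bar\tau)^{1/2}$.

For both forests $\bar\tau\le\bar s$. Indeed, $\bar\tau$ is the mean of the list obtained by replacing each $s_i$ with the minimum of its layer and then appending copies of $s_d$. Hence $\norm{\nabla f}\le\sqrt\kappa\,M$ and $\sqrt t\,\norm{\nabla f}\le\eta M$.

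Apply Lemma \ref{knothe} and Proposition \ref{decomposition} to $\hat V$ and $\hat f$. We get
\begin{equation}\label{three}
\norm{\hat f}_{\hat\pi}^2=\inner Y{\nabla\hat f-\xi}_{\hat\pi}+\inner Z\xi_{\hat\pi}+\sum_{\ell,c}\inner{K_{\ell,c}\nabla g_{\ell,c}}\xi_{\hat\pi}.
\end{equation}
By Lemma \ref{smoothing}(c) and \eqref{budget}, the first term is at most $\eta M\norm{\hat f}_{\hat\pi}$. Jensen's inequality gives $\norm{S^{1/2}\xi}_{\hat\pi}\le\E(f)^{1/2}$, so the second term is at most $M\norm{\hat f}_{\hat\pi}$.

For the sum, fix $\ell$ and $c$, and put $h=Pg_{\ell,c}\in H^1(\pi)$. By Lemma \ref{smoothing}(b),
\[
\inner{K_{\ell,c}\nabla g_{\ell,c}}\xi_{\hat\pi}=\rho\,\mathbb E\big[K_{\ell,c}\nabla g_{\ell,c}(\hat\X)\cdot\nabla f(\X)\big]=\inner{K_{\ell,c}\nabla h}{\nabla f}.
\]
Like $g_{\ell,c}$, the function $h$ does not depend on the layers $B_0,\dots,B_{\ell-2}$. So $K_{k,c}\nabla h=0$ for $k\le\ell-2$. If $\tilde J$ is the merged matrix that contains $K_{\ell,c}$, it follows that
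\[
K_{\ell,c}\nabla h=\omega_\ell^{-1}\tilde J\nabla h-T\nabla h,\qquad
T=\sum_{k=\ell+2,\,\ell+4,\dots}\frac{\omega_k}{\omega_\ell}K_{k,c}.
\]
The summands of $T$ act on disjoint sets of coordinates, so $\norm T_{\rm op}\le\delta^{-2}$. By \eqref{ibp} and Lemma \ref{smoothing}(b),
\[
\inner{K_{\ell,c}\nabla h}{\nabla f}\le\norm{g_{\ell,c}}_{\hat\pi}\Big(\omega_\ell^{-1}\norm{\A_{\tilde J}f}+\delta^{-2}t^{-1/2}\norm{\nabla f}\Big).
\]
Sum over $c$ with the Cauchy--Schwarz inequality, and then over $\ell$. Since $L\sqrt b\le d$ and $\sqrt{2d}\le d$, the last term of \eqref{three} is at most
\[
\sqrt{2d}\,\Big(\frac1{\delta-1}+\frac{L\sqrt b\,\sqrt\kappa}{\delta^2\sqrt t}\Big)M\norm{\hat f}_{\hat\pi}
\le d\,\frac{2+\sqrt\kappa}\delta\,M\norm{\hat f}_{\hat\pi}\le3\eta M\norm{\hat f}_{\hat\pi}.
\]
Therefore $\norm{\hat f}_{\hat\pi}\le(1+4\eta)M$, and Lemma \ref{smoothing}(a) gives $\norm f\le(1+5\eta)M$. We conclude that $\lambda\ge(1+5\eta)^{-2}\bar\tau\ge(1-10\eta)\bar\tau$.
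\end{proof}

\section{Proof of optimality: conserved quantities}\label{optimality}

\subsection{The limit of strong noises}

The compactness argument below is the usual one for large drifts \cite{BHN,FHPS}. The work lies in identifying the limit.

\begin{proof}[Proof of Theorem \ref{limit}]
We use the original variables. Let $f$ be admissible in the definition of $\lambda_*$. Truncate $f$ and multiply it by $\chi(V/n)$. This approximates $f$ in $H^1(\pi)$ by compactly supported functions that are annihilated by every $\A_J$. These can be mollified, because $\E$ is continuous in $H^1$ on functions with a fixed compact support. Hence $\lambda(V;\mathbf J)\le\lambda_*(V)$ for all $\mathbf J$. Also $\lambda_*<\infty$, since $\chi(V/n)$ is admissible for large $n$.

For the converse, take a sequence $\delta\to\infty$ along which the gap tends to its lower limit $\lambda_\infty\le\lambda_*$. Choose $f_\delta\in\mathcal D_0$ with $\norm{f_\delta}=1$ and $\E(f_\delta)\to\lambda_\infty$. Along a subsequence, $f_\delta\to f$ weakly in $H^1(\pi)$ and strongly in $L^2(\pi)$. So $\Var_\pi(f)=1$ and $\norm{\nabla f}^2\le\lambda_\infty$. It suffices to prove $\nabla f\wedge\nabla V=0$.

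Write $\A_i=\A_{E_i}=\partial_iV\,\partial_{i+1}-\partial_{i+1}V\,\partial_i$. We claim that, for $g\in C_c^\infty$,
\begin{equation}\label{test}
\A_kg=0\text{ for all }k\le i-2\quad\Longrightarrow\quad\inner g{\A_if}=0 .
\end{equation}
Let $c_k$ be the coefficient of $E_k$ in \eqref{two}, and let $J$ be the matrix that contains $E_i$. By antisymmetry of the $\A_k$,
\[
\inner g{\A_if_\delta}=\frac1{c_i}\inner g{\A_Jf_\delta}-\sum_{k=i+2,\,i+4,\dots}\frac{c_k}{c_i}\inner g{\A_kf_\delta}.
\]
The inner products on the right are bounded, while $1/c_i$ and $c_k/c_i$ tend to zero. This proves \eqref{test}.

Let $\nabla_{\le i}$ be the gradient in the first $i$ variables. We show by induction that $\nabla_{\le i}f\wedge\nabla_{\le i}V=0$ almost everywhere. For $i=2$ this says $\A_1f=0$, which follows from \eqref{test}. Assume it for some $2\le i<d$, and consider the proper map
\[
\Psi(\x)=(V(\x),x_{i+1},\dots,x_d)=(v,\mathbf z).
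\]
It is a submersion on the open set $\{\partial_1V\ne0\}$, which has full measure. By Sard's theorem, almost every $\x$ therefore lies above a regular value. Above a small ball $O$ of regular values, $\Psi$ is a trivial fibration by Ehresmann's theorem. Let $N$ be a connected component of $\Psi^{-1}(O)$. Countably many such sets $N$ cover almost all of $\R^d$.

The fibers $\Sigma_{v,\mathbf z}$ in $N$ are compact connected hypersurfaces of $\R^i$. By the induction hypothesis, the derivatives of $f$ along them vanish. So $f=F\circ\Psi$ on $N$ for some $F\in H^1_{\rm loc}(O)$, and there $\A_if=\partial_iV\,(\partial_{z_1}F)\circ\Psi$. For $\phi\in C_c^\infty(O)$, the function $g=x_i\,\phi(\Psi)\,\mathbf 1_N$ satisfies the hypothesis of \eqref{test}. The coarea formula gives
\[
\int_O\phi\;\partial_{z_1}F\;e^{-v}\Big(\int_{\Sigma_{v,\mathbf z}}x_i\frac{\partial_iV}{|\nabla_{\le i}V|}\,d\mathcal H^{i-1}\Big)\,dv\,d\mathbf z=0 .
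\]
By the divergence theorem, the inner integral is plus or minus the volume enclosed by $\Sigma_{v,\mathbf z}$. It is smooth and never vanishes. Hence $\partial_{z_1}F=0$, and $\nabla_{\le i+1}f=(\partial_vF\circ\Psi)\nabla_{\le i+1}V$ on $N$. This completes the induction.
\end{proof}

\subsection{Extremal examples}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) The lower bound follows from Theorems \ref{twonoise} and \ref{limit}. For the upper bounds we take $f=V$. The Gaussian potential has $\norm{\nabla V}^2=\Tr(S)$ and $\Var_\pi(V)=d/2$, so $\lambda_*\le2\bar s$. Next consider
\[
V(\x)=\tfrac12\x^TS_\varepsilon\x+\varepsilon^{1/4}\sum_{j\ge2}\sqrt{1+x_j^2}.
\]
Then $\norm{\nabla V}^2=\pi(\Delta V)\to1$ as $\varepsilon\to0$. The coordinates are independent. For $j\ge2$, the variable $u=\varepsilon^{1/4}x_j$ has the potential $\frac12\sqrt\varepsilon\,u^2+(\sqrt\varepsilon+u^2)^{1/2}$, which decreases to $|u|$. By dominated convergence, its contribution to $\Var_\pi(V)$ tends to $1$. Thus $\Var_\pi(V)\to d-\frac12$, while $\Tr(S_\varepsilon)\to1$.

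For the other two parts we use the variables of \eqref{white}. The potentials are quadratic, so polynomials are admissible test functions after a cutoff.

(ii) Let $\Pi$ be a projection of rank $r\ge1$, not necessarily orthogonal, with $\Pi\tilde J=\tilde J\Pi^T$. Put
\[
V(\x)=|\Pi\x|^2+|(I-\Pi)\x|^2,\qquad f(\x)=|\Pi\x|^2 .
\]
Since $V\ge|\x|^2/2$, we have $\nabla^2V\succeq I$. Since $\Pi\tilde J(I-\Pi)^T=0$, we have $\A_{\tilde J}f=0$. Under $\pi$, the vector $\sqrt2\,\Pi\x$ is standard Gaussian on the range of $\Pi$. So $\Var_\pi(f)=r/2$ and $\E(f)=2\Tr(\Pi S_\varepsilon\Pi^T)$, which gives
\begin{equation}\label{projection}
\lambda\le\frac{\E(f)}{\Var_\pi(f)}\le\frac4r\big(|\Pi\e_1|^2+\varepsilon\Tr(\Pi\Pi^T)\big).
\end{equation}

The case $J=0$ is trivial, so let $\omega=\norm{\tilde J}_{\rm op}>0$. Choose orthonormal $\mathbf a,\mathbf v$ with $\tilde J\mathbf v=\omega\mathbf a$ and $\tilde J\mathbf a=-\omega\mathbf v$. After rotating this pair, we may assume $\mathbf v\perp\e_1$. Write $\e_1=\alpha\mathbf a+\mathbf w$ with $\mathbf w\perp\mathbf a,\mathbf v$.

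If $|\mathbf w|^2\le\sqrt\varepsilon$, let $\Pi$ be the orthogonal projection onto $\{\mathbf a,\mathbf v\}^\perp$. It commutes with $\tilde J$ and has rank $d-2\ge1$. The right side of \eqref{projection} is then at most $4(\sqrt\varepsilon+\varepsilon)\le8\sqrt\varepsilon$.

Otherwise put $\mathbf u=\mathbf a-\alpha\mathbf w/|\mathbf w|^2$. Then $\mathbf u\perp\e_1,\mathbf v$, $\mathbf u^T\tilde J\mathbf v=\omega$ and $|\mathbf u|^2=|\mathbf w|^{-2}\le\varepsilon^{-1/2}$. The matrix
\[
\Pi=\omega^{-1}\tilde J(\mathbf v\mathbf u^T-\mathbf u\mathbf v^T)
\]
fixes $\tilde J\mathbf u$ and $\tilde J\mathbf v$, so it is a projection of rank two. It satisfies $\Pi\tilde J=\tilde J\Pi^T$, $\Pi\e_1=0$ and $\Tr(\Pi\Pi^T)\le2|\mathbf u|^2$. The right side of \eqref{projection} is then at most $4\sqrt\varepsilon$.

(iii) Now $V=|\x|^2/2$. Take $f=|\x|^2-x_1^2$. Then $\Var_\pi(f)=2(d-1)$ and $\norm{S_\varepsilon^{1/2}\nabla f}^2=4\varepsilon(d-1)$. Also $\A_{\tilde J_k}f=-2x_1(\tilde J_k\x)_1$, whose squared norm is $4|\tilde J_k\e_1|^2$. Since $\sum_k|\tilde J_k\e_1|^2\le\Omega(\mathbf J)$, the bound follows.
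\end{proof}

\begin{remark}
The example in (ii) also defeats every constant nonreversible drift $J\nabla V$. In the original variables, let $\phi$ be a quadratic solution of $(\nabla^\#\nabla-\A_J)\phi=f-\pi(f)$. Since $\A_Jf=0$, we have $\Var_\pi(f)=\inner{\nabla\phi}{\nabla f}$. Hence
\[
\sigma_f^2=2\norm{\nabla\phi}^2\ge\frac{2\Var_\pi(f)^2}{\norm{\nabla f}^2}\ge\frac{\Var_\pi(f)}{4\sqrt\varepsilon}.
\]
With the two noises \eqref{two} and $\delta$ large, $\sigma_f^2\le3d\Var_\pi(f)$ for all $f$ and all $V\in\V(S_\varepsilon)$. In the worst case over $\V(S)$, the reversible sampler is therefore better by an unbounded factor.
\end{remark}

\section{Conclusions}\label{conclusions}

Energy-conserving Stratonovich noises raise the guaranteed rate of Langevin dynamics from the smallest eigenvalue of $S$ to the mean eigenvalue, for all potentials with $\nabla^2V\succeq S$. In dimension at least three, two noises are necessary and sufficient. Logarithmically many suffice at the optimal strength.

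We do not know whether a bounded number of noises can also work at strength $\Omega=O(s_1)$. Theorem \ref{limit} gives no rate of convergence in $\delta$ for non-convex potentials. Finally, all our results concern continuous time. The matrices \eqref{two} are too large for an explicit integrator, and the binary tree is the natural candidate for a discrete analysis. Such an analysis is needed before its cost can be compared with that of preconditioning by $S^{-1}$.

\appendix
\section{Complementary result on differential forms}\label{app}

\begin{proof}[Proof of Lemma \ref{curl}]
Replace $x_i$ by $x_i/\sqrt{G_i}$ and $\alpha_i$ by $\sqrt{G_i}\,\alpha_i$. Then $\nabla^2V\succeq\diag(G_1,\dots,G_d)$. View $\alpha$ as a $1$-form and put $\theta=\dd\alpha$. We must find $g$ with
\[
\norm{\alpha-\dd g}^2\le C^2\coloneqq\sum_{i<j}\frac{\norm{\theta_{ij}}^2}{G_i+G_j}.
\]

Identify a $2$-form $\zeta$ with an antisymmetric array, with $|\zeta|^2=\sum_{i<j}\zeta_{ij}^2$. Then $(\dd^\#\zeta)_j=\sum_i\partial_i^\#\zeta_{ij}$, and for smooth $\zeta$,
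\[
|\dd\zeta|^2=\frac12\sum_{i,j,k}(\partial_k\zeta_{ij})^2-\sum_{i,j,k}\partial_k\zeta_{ij}\,\partial_i\zeta_{kj}.
\]
For $\zeta\in C_c^\infty$, apply \eqref{bochner} to each column of $\zeta$ and add the integral of this identity. The mixed terms cancel, and we obtain
\begin{equation}\label{weitz}
\norm{\dd\zeta}^2+\norm{\dd^\#\zeta}^2\ge\sum_{i<j}(G_i+G_j)\norm{\zeta_{ij}}^2 .
\end{equation}
By cutting off and mollifying, \eqref{weitz} extends to all $\zeta$ with $\zeta,\dd\zeta,\dd^\#\zeta\in L^2(\pi)$.

Given $\zeta\in C_c^\infty$, let $\zeta_1$ be its orthogonal projection onto the closed $2$-forms in $L^2(\pi)$. The difference $\zeta-\zeta_1$ is orthogonal to $\dd(C_c^\infty)$, so $\dd^\#\zeta_1=\dd^\#\zeta$. Since $\theta$ is closed, \eqref{weitz} applied to $\zeta_1$ gives
\[
|\inner\theta\zeta|=|\inner\theta{\zeta_1}|\le C\norm{\dd^\#\zeta}.
\]
By the Riesz representation theorem, there is a $1$-form $R$ with $\norm R\le C$ and $\inner R{\dd^\#\zeta}=\inner\theta\zeta$ for all such $\zeta$. That is, $\dd R=\theta$. The form $\alpha-R$ is closed and locally square integrable on $\R^d$, so it equals $\dd g$ for some $g\in H^1_{\rm loc}$.
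\end{proof}

\end{document}
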